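# The price of global duality: quadratic lower bounds for sparse U-match factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** U-match factorization produces representatives for persistent homology and cohomology as dual bases, so that one basis can be stored and the other recovered on demand. Either basis can be sparsified on its own, one bar at a time. We ask what it costs to keep them dual.

The cost can be almost as large as the matrices allow. We construct truncated Vietoris–Rips filtrations with $N$ simplices in which, in degree one and over every field, the cycle representatives can be chosen with $O(N\log N)$ nonzero entries in total, and so can the cocycle representatives. Yet every dual pair has $\Omega(N^2)$ nonzero entries. More generally, the existence of a sparse dual pair can encode the solvability of any system of integer polynomial equations in the coefficient field.

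Over $\mathbb F_2$, a lower bound of $N^{2-\varepsilon}$ holds for cycles and relative cocycles even when each basis, taken separately, can be made short and uncongested. For bounding chains and cocycles of filtered graphs, the worst-case cost is $\Theta(S^{3/2})$, where $S$ is the sum of the two separate optima. All bounds concern explicitly listed bases.

**Key words** persistent homology, U-match factorization, cycle representatives, dual bases, sparse matrices

## 1 Introduction

A barcode records when topological features appear and disappear. To locate those features, or to compute with them, one needs a cycle and a cocycle for each bar. Two properties make such representatives useful.

1. *Sparsity.* Short representatives are cheap to store and easy to interpret.
2. *Duality.* If the cocycle of each bar vanishes on the cycles of all other bars, then the cocycles are coordinate functions for the cycles. One can then expand a class, or write down an induced map, by taking inner products.

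The U-match scheme of Hang, Giusti, Ziegelmeier and Henselman-Petrusek [1] supplies the second property by design, and its memory savings depend on the first. We show that the two can be incompatible. We begin by recalling the setting. Throughout, $|X|$ is the number of nonzero entries of a vector or matrix $X$.

### 1.1 U-match reviewed

Let $D$ be a boundary matrix with rows and columns in filtration order. A *U-match* is an equation
$$RM=DC$$
in which $R$ and $C$ are upper unitriangular and $M$ has at most one nonzero entry in each row and column. The matrix $M$ is determined by $D$. Its nonzero positions, the *pivots*, are the birth–death pairs. Each pivot $(i,j)$ comes with four vectors:

| homology | cohomology |
|---|---|
| column $i$ of $R$, a cycle | row $i$ of $R^{-1}$, a cocycle until time $j$ |
| column $j$ of $C$, a bounding chain | row $j$ of $C^{-1}$, a relative cocycle |

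The identity $R^{-1}DC=M$ says that the two sides are dual. This is the global duality of [1, 2].

### 1.2 Lazy global duality and sparsification

The compressed scheme of [1, §8] keeps $D$, $M$ and the pivot block of $R^{-1}$ in memory. Any other row or column costs at most one triangular solve. In effect, the scheme stores cocycles and computes the cycles dual to them.

The factors $R$ and $C$ are not unique, and [1, Appendix C] uses this freedom to shorten representatives. The shortened cycles need not be dual to the stored cocycles. A footnote there advises keeping to a single decomposition when the correspondence matters. This raises a question: if there is a sparse homological basis and a sparse cohomological basis, is there one U-match that is sparse on both sides?

### 1.3 A first obstruction

**Example 1.** Filter a tree by inserting its vertices and then its edges, in the orders
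$$a_{m+1},a_m,\dots,a_1,\ b_n,\dots,b_1\qquad\text{and}\qquad a_1a_2,\dots,a_ma_{m+1},\ b_1a_1,\dots,b_na_1 .$$
Put $\partial(uv)=u-v$. The columns of $D$ end in distinct rows, so one U-match has $C=\mathrm{Id}$. In another, the rows of $R^{-1}$ are the indicators of the sets $\{a_1,\dots,a_i\}$ for $i\le m$, of the sets $\{b_j\}$, and of the whole tree. These have $O(m^2+n)$ entries.

Now take any U-match. Let $w$ be row $a_i$ of $R^{-1}$, with $i\le m$, and let $y$ be column $b_ja_1$ of $C$. Then $w$ is $1$ on $a_1,\dots,a_i$ and $0$ on the rest of the path. The chain $y$ contains no other edge $b_{j'}a_1$, since either that edge or the vertex $b_{j'}$ enters too late. Hence
$$0=wDy=y[a_ia_{i+1}]+w[b_j]-1 .$$
Each pair $(i,j)$ forces a nonzero entry on one side or the other, so $|C|+|R^{-1}|\ge mn$. For $n=m^2$, the separate optima are $O(m^2)$ and the joint optimum is at least $m^3$.

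## 2 Contributions

Our main result answers the question negatively, with a gap that is optimal up to a logarithm (Theorem 6). For certain truncated Rips filtrations with $N$ simplices, each side of a U-match of $\partial_2$ can be given $O(N\log N)$ entries. In any single U-match, however, one homological factor and one cohomological factor together have $\Omega(N^2)$ entries, whichever two are selected. On these inputs the compressed scheme must either store a quadratic array or return cycles of quadratic total length.

The same construction shows that sparse duality can express any system of integer polynomial equations (Theorem 8). It follows that the smallest size of a dual pair is NP-hard to approximate within $N^{1-\varepsilon}$ over every field, and $\exists\mathbb R$-hard over the reals. This holds on inputs where each side separately is known to be sparse.

In these examples many representatives pass through one simplex. For cycles and relative cocycles over $\mathbb F_2$, we remove that feature (Theorem 10). Each of $R$ and $C^{-1}$ can separately have at most $N^\varepsilon$ entries in every row and column, while together they need $N^{2-\varepsilon}$.

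Finally, we show that Example 1 is extremal for $|C|+|R^{-1}|$ among filtered graphs (Theorem 11).

## 3 Organization

We discuss earlier work in §4 and fix notation in §5. In §6 we explain how to assemble a U-match from representatives and how to pass from matrices to filtrations. The quadratic gap is proved in §7 and extended to polynomial systems in §8. Local representatives are treated in §9, and graphs in §10. Open questions appear in §11. The appendices contain two deferred proofs.

## 4 Related literature

Worst-case examples for persistence computation go back to Morozov [3]. They have since been constructed for clique and Rips filtrations [4, 5]. Bauer et al. [6] give inputs on which one reduction strategy takes linear time while others take quadratic time. Blaser, Høivik and Vågset [7] compare boundary and coboundary reduction. These works analyze particular algorithms.

A second line of work optimizes one representative at a time. This is NP-hard for homology classes [8], persistent cycles [9] and persistent bounding chains [10]. Choosing a sparsest reduced column is a nearest codeword problem [6].

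Several of our tools are borrowed. Encoding a matrix in a 2-complex is standard [8, 10, 11]; we need a version that controls all four factors. The hardness of rank-three matrix completion is due to Peeters [12], and its equivalence with polynomial systems to Shitov [13]. Section 9 uses a lifted parity-check code [14] and a smooth decoding argument in the sense of Katz and Trevisan [15], applied to an equation of hypergraph-product type [16]. The tradeoff in §10 resembles those for shallow and light trees [17].

To our knowledge, the cost of duality itself has not been bounded before. Our results differ from the above in two ways.

1. The lower bounds hold for every decomposition, however it is computed.
2. Each side has a sparse solution, so the obstruction comes entirely from coupling the two.

## 5 Notation and conventions

Coefficients lie in a field $\mathbb K$. Entries are written $v[i]$ and $D[i,j]$. The *dual size* of a U-match is
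$$\min\{|R|,|C|\}+\min\{|R^{-1}|,|C^{-1}|\}.$$
A lower bound on it applies to each of the four ways to select one homological and one cohomological factor. The *pivot block* of a factor is its principal submatrix on the indices that occur in pivots. A matrix is *$\Delta$-local* if each row and column has at most $\Delta$ nonzero entries.

We use the following facts from [1, §6].

- Every matrix has a U-match, and $M$ is unique.
- If $C$ is upper unitriangular and the nonzero columns of $DC$ end in distinct rows, then $C$ belongs to a U-match. Dually, so does an upper unitriangular $R$ if the nonzero rows of $R^{-1}D$ begin in distinct columns.
- Write $D^\perp$ for the transpose of $D$ with both orders reversed. A U-match of $D$ gives one of $D^\perp$, in which $(C^{-1})^\perp$ and $(R^{-1})^\perp$ take the roles of $R$ and $C$.

A *truncated Rips filtration* consists of the simplices of a finite metric space whose diameter is below a threshold, ordered by diameter with faces first. We write $N$ for the number of simplices. Our results hold however ties are broken.

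## 6 Representatives and realization

### 6.1 Assembling a decomposition

Let $(i,j)$ be a pivot. A *chain* for it is a column vector $y$ such that $y[j]=1$, $y$ vanishes after $j$, and $Dy$ vanishes after $i$. A *cochain* for it is a row vector $w$ such that $w[i]=1$, $w$ vanishes before $i$, and $wD$ vanishes before $j$.

**Lemma 2.** *Let $\Lambda$ be a set of pivots, and choose a chain $y_\alpha$ and a cochain $w_\alpha$ for each $\alpha\in\Lambda$.*

1. *Some U-match has every $y_\alpha$ as a column of $C$.*
2. *Some U-match has every $w_\alpha$ as a row of $R^{-1}$.*
3. *If $w_\alpha Dy_\beta=0$ whenever $\alpha\ne\beta$, one U-match does both.*

*Proof.* Start with any U-match. For $\alpha=(i,j)$, let $w$ be row $i$ of $R^{-1}$. The support conditions give
$$(Dy_\alpha)[i]=wDy_\alpha=(wD)[j]=M[\alpha].$$
We may therefore replace column $j$ of $C$ by $y_\alpha$, and column $i$ of $R$ by $z_\alpha=Dy_\alpha/M[\alpha]$. This proves (1), and (2) follows by anti-transposition.

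For (3), continue from (1), and note that $w_\alpha z_\beta=\delta_{\alpha\beta}$. Replace each remaining column $z$ of $R$, say column $k$, by $z-\sum_\alpha(w_\alpha z)z_\alpha$. If $(k,l)$ is a pivot, also replace column $l$ of $C$, say $y$, by $y-\sum_\alpha (w_\alpha Dy/M[\alpha])\,y_\alpha$. This preserves $RM=DC$. A term with $\alpha=(i,j)$ can be nonzero only if $i<k$ and, in the second sum, $j<l$. Both factors thus remain unitriangular. Now $w_\alpha R$ is the $i$th unit vector, as required. ∎

By (3), every mutually dual choice of representatives comes from a U-match, up to scaling.

### 6.2 From matrices to filtrations

We will design small sparse matrices $D_0$ and then realize them geometrically. Their U-matches are written $R_0M_0=D_0C_0$.

The *weight* $\|y\|$ of a column vector is the number of nonzero entries of $D_0$ in the columns where $y$ is nonzero. The weight $\|w\|$ of a row vector is defined in the same way, using rows. Let $\|C_0\|$ be the total weight of the columns of $C_0$, and $\|R_0^{-1}\|$ the total weight of the rows of $R_0^{-1}$.

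**Proposition 3 (Realization).** *Let $D_0$ have entries in $\{0,1,-1\}$ and no zero row or column. One can construct in polynomial time a truncated Rips filtration with $N=\Theta(|D_0|)$ simplices such that, over every field, $D=\partial_2$ has the following properties.*

**(R1)** *Every U-match of $D$ yields a U-match of $D_0$ with*
$$\min\{|R|,|C|\}\ge|D_0C_0|,\qquad \min\{|R^{-1}|,|C^{-1}|\}\ge|R_0^{-1}D_0| .$$
*On the left it suffices to count the vectors attached to pivots. If $D_0$ is invertible, it suffices to count the pivot blocks.*

**(R2)** *Every U-match of $D_0$ lifts to a U-match of $D$. If $D_0$ is invertible, the lift satisfies*
$$|R|+|C|=O(\|C_0\|\log N),\qquad |R^{-1}|+|C^{-1}|=O(\|R_0^{-1}\|\log N).$$

**(R3)** *In this lift, $R$ is $O(\Delta\log N)$-local if $D_0$ and $R_0$ are $\Delta$-local. Likewise, $C^{-1}$ is $O(\Delta)$-local if $C_0^{-1}$ is $\Delta$-local.*

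*Proof.* See Appendix A. ∎

## 7 The quadratic gap

### 7.1 Construction

Let $H=(h_{ij})$ be a partial $s\times s$ matrix, in which each position is either *free* or has a prescribed value in $\{0,1,-1\}$. In formulas we put $h_{ij}=0$ at free positions. Fix $0\le r\le3$ and $n\ge2$. We build a matrix $D_0$ that has a sparse dual pair exactly when $H$ can be completed to a matrix of rank at most $r$. For the quadratic gap alone, the reader may take $H=(1)$ and $r=0$.

The construction uses the following labels.

- Single labels $f_i$ and $c_j$ for $1\le i,j\le s$, labels $p_1,\dots,p_r$, and a label $e_{ij}$ for each free position.
- Families $A_i$, $O_i$ and $B_j$, each with $n$ labels.
- A family $Q_x$ of $n$ labels for each $x$ among the $c_j$ and the $e_{ij}$.

Write $A,B,O,Q$ for the unions of these families, and $E_j$ for the set of labels $e_{ij}$ with second index $j$. Each label $x$ indexes a row $x$ and a column $\hat x$. Identifying indices with unit vectors, define
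$$
\begin{aligned}
D_0\hat x&=x &&(x\in A\cup O\cup\{p_1,\dots,p_r\}),\\
D_0\hat f_i&=f_i-\textstyle\sum_{a\in A_i}a+\sum_{o\in O_i}o,\\
D_0\hat c_j&=c_j+\textstyle\sum_i h_{ij}f_i,\\
D_0\hat e_{ij}&=e_{ij}+f_i,\\
D_0\hat b&=b-c_j &&(b\in B_j),\\
D_0\hat q&=q+x &&(q\in Q_x).
\end{aligned}
$$
Thus $n\le|D_0|=O(s^2n)$. Order the rows and columns as follows:
$$
\begin{aligned}
\text{rows:}\quad&O,\ Q,\ A,\ \{f_i\},\ \{p_l\},\ E_1,B_1,\dots,E_s,B_s,\ \{c_j\};\\
\text{columns:}\quad&\{f_i\},\ A,\ \{p_l\},\ \{c_j\},\ E_s,B_s,\dots,E_1,B_1,\ O,\ Q .
\end{aligned}
$$
Within $A$ and within each $B_j$, the two orders are opposite. Within every other group they agree.

The idea is that the cocycles of $A_i$ and the cycles of $B_j$ meet in row $f_i$, where they pair to $h_{ij}$. The families $O$ and $Q$ make it expensive to avoid this meeting. The labels $p_l$ allow a cheap correction of rank $r$, and $e_{ij}$ allows a cheap correction at a free position.

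### 7.2 Sparse decompositions

**Lemma 4.** *Over every field, $D_0$ is invertible and its pivots are the pairs $(x,\hat x)$. One U-match has $\|C_0\|=O(s^2|D_0|)$, and one has $\|R_0^{-1}\|=O(s^2|D_0|)$. If $H$ has a completion of rank at most $r$ over $\mathbb K$, a single U-match has both properties.*

*Proof.* For $x\notin B\cup Q$, column $\hat x$ already ends in row $x$. For $b\in B_j$, the vector $D_0(\hat b+\hat c_j)$ ends in row $b$. The columns outside $Q$ therefore span all unit vectors outside $Q$, so each column $\hat q$ can be reduced to $q$ by earlier columns. This identifies the pivots.

Let $o_i^*$ be the last label in $O_i$, and $q_x^*$ the first in $Q_x$. Call these and the single labels *exceptional*. There are $O(s^2)$ exceptional labels. Choose scalars $u_{il}$, $v_{lj}$ and $\lambda_{ij}$, with $\lambda_{ij}=0$ at prescribed positions. For the other labels, take the following vectors, where sums involving $e_{ij}$ run over free positions.

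| label | chain $y$ | $D_0y$ |
|---|---|---|
| $o\in O_i$ | $\hat o$ | $o$ |
| $q\in Q_x$ | $\hat q-\hat q_x^*$ | $q-q_x^*$ |
| $a\in A_i$ | $\hat a$ | $a$ |
| $b\in B_j$ | $\hat b+\hat c_j+\sum_i\lambda_{ij}\hat e_{ij}-\sum_lv_{lj}\hat p_l$ | $b+\sum_i(h_{ij}+\lambda_{ij})f_i+\sum_i\lambda_{ij}e_{ij}-\sum_lv_{lj}p_l$ |

| label | cochain $w$ | $wD_0$ |
|---|---|---|
| $o\in O_i$ | $o-o_i^*$ | $\hat o-\hat o_i^*$ |
| $q\in Q_x$ | $q$ | $\hat q$ |
| $a\in A_i$ | $a+f_i+\sum_lu_{il}p_l$ | $\hat a+\sum_lu_{il}\hat p_l+\sum_jh_{ij}\hat c_j+\sum_j\hat e_{ij}$ |
| $b\in B_j$ | $b$ | $\hat b$ |

The support conditions of §6.1 follow from the two orders. Each listed chain and cochain has weight $O(s)$. Any vector has weight at most $|D_0|$, so the exceptional labels contribute $O(s^2|D_0|)$ however their vectors are chosen. Setting all the scalars to zero and applying Lemma 2(1) and (2) gives the two separate decompositions.

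For distinct labels in the tables, the only pairing that can be nonzero is
$$w_aD_0y_b=h_{ij}+\lambda_{ij}-\sum_lu_{il}v_{lj}\qquad(a\in A_i,\ b\in B_j).$$
A completion of rank at most $r$ supplies scalars for which all these vanish. Lemma 2(3) then applies. ∎

### 7.3 The lower bound

**Lemma 5.** *If $H$ has no completion of rank at most $r$ over $\mathbb K$, then every U-match of $D_0$ satisfies*
$$|D_0C_0|+|R_0^{-1}D_0|\ge n^2 .$$

*Proof.* Fix a U-match.

For $a\in A_i$, let $w_a$ be row $a$ of $R_0^{-1}$ and put $\xi_a=w_aD_0$. Then $w_a$ vanishes before $a$, and in particular on $O\cup Q$, while $\xi_a$ vanishes before $\hat a$. For $a'\in A\setminus\{a\}$ we have $w_a[a']=\xi_a[\hat a']$. The orders on $A$ are opposite, so this entry is zero. The equations $\xi_a[\hat f_{i'}]=0$ now give $w_a[f_{i'}]=\delta_{ii'}$.

Call $a$ *bad* if $w_a[x]\ne0$ for some $x$ among the $c_j$ and the $e_{i'j}$. In that case $\xi_a$ is nonzero on all $n$ columns of $Q_x$. If $a$ is not bad, then $w_a[b]=\xi_a[\hat b]$ for every $b\in B$.

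For $b\in B_j$, let $y$ be column $\hat b$ of $C_0$ and put $z_b=D_0y$. Then $y$ vanishes after $\hat b$, and in particular on $O\cup Q$, while $z_b$ vanishes after $b$. If $x$ lies in $B\setminus\{b\}$, or in $E_{j'}$ with $j'\ne j$, then $y[\hat x]=z_b[x]$. Such an $x$ follows $b$ in one of the two orders, so this entry is zero. The equations $z_b[c_{j'}]=0$ now give $y[\hat c_{j'}]=\delta_{jj'}$.

Call $b$ *bad* if $y[\hat f_i]\neq0$ for some $i$. In that case $z_b$ is nonzero on all $n$ rows of $O_i$. If $b$ is not bad, then $z_b[f_i]=h_{ij}$ whenever position $(i,j)$ is prescribed.

Suppose that $(i,j)$ is prescribed and that neither $a\in A_i$ nor $b\in B_j$ is bad. Since $w_az_b=M_0[a,\hat b]=0$, we obtain
$$0=z_b[a]+h_{ij}+\sum_{l=1}^r w_a[p_l]\,z_b[p_l]+\xi_a[\hat b]. \tag{1}$$

Choose $a_i\in A_i$ and $b_j\in B_j$ uniformly and independently. Each event below has probability at most $n^{-2}$ times the number of nonzero entries in the indicated block.

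| event | block |
|---|---|
| some $a_i$ is bad | $A\times Q$ in $R_0^{-1}D_0$ |
| some $\xi_{a_i}[\hat b_j]\ne0$ | $A\times B$ in $R_0^{-1}D_0$ |
| some $b_j$ is bad | $O\times B$ in $D_0C_0$ |
| some $z_{b_j}[a_i]\ne0$ | $A\times B$ in $D_0C_0$ |

If the claimed inequality fails, some choice avoids all four events. By (1), the matrix with entries $-\sum_l w_{a_i}[p_l]\,z_{b_j}[p_l]$ is then a completion of $H$ of rank at most $r$. ∎

**Theorem 6 (Quadratic gap).** *There are truncated Rips filtrations with arbitrarily many simplices $N$ such that, over every field, $\partial_2$ has the following properties.*

1. *Some U-match has $|R|+|C|=O(N\log N)$.*
2. *Some U-match has $|R^{-1}|+|C^{-1}|=O(N\log N)$.*
3. *Every U-match has dual size $\Omega(N^2)$, even if only pivot blocks are counted.*

*Proof.* Take $H=(1)$ and $r=0$. Then $|D_0|=\Theta(n)$, and there is no completion of rank zero. Apply Lemmas 4 and 5 and Proposition 3. ∎

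**Remark.** Suppose the scheme of [1] is run on these filtrations with any decomposition. Either its stored block has $\Omega(N^2)$ entries, or exact look-up returns $\Omega(N)$ cycles with $\Omega(N)$ edges each. In particular, one cannot dispense with the triangular solve by storing sparse cycles alongside sparse dual cocycles. The theorem counts nonzero entries, and does not exclude implicit encodings of dense vectors.

## 8 Polynomial equations

The parameter $r$ lets us use the following form of Shitov's theorem [13, Theorem 7]. We include a proof because we need to restrict the prescribed entries.

**Lemma 7.** *From a finite system of polynomial equations with integer coefficients, one can construct in polynomial time a square partial matrix with prescribed entries in $\{0,1,-1\}$. Over any field, this matrix has a completion of rank at most three if and only if the system has a solution.*

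*Proof.* See Appendix B. ∎

**Theorem 8 (Universality).** *Fix $0<\varepsilon<1/2$. From a finite system of integer polynomial equations, one can construct in polynomial time a truncated Rips filtration with $N$ simplices such that, over every field $\mathbb K$, the matrix $\partial_2$ has the following properties.*

1. *One U-match has $|R|+|C|\le N^{1+\varepsilon}$, and one has $|R^{-1}|+|C^{-1}|\le N^{1+\varepsilon}$.*
2. *If the system is solvable in $\mathbb K$, a single U-match satisfies both bounds.*
3. *Otherwise, every U-match has dual size at least $N^{2-\varepsilon}$.*

*Proof.* Take $H$ from Lemma 7 and $r=3$. Lemma 4 and (R2) give upper bounds of $O(s^2N\log N)$. Lemma 5 and (R1) give the lower bound $n^2=\Omega(N^2/s^4)$. Since $N=\Omega(n)$, it suffices to take $n$ to be a large enough polynomial in $s$, depending on $\varepsilon$. ∎

**Corollary 9.** *For every fixed field and every $\delta>0$, approximating the least dual size of $\partial_2$ within a factor $N^{1-\delta}$ is NP-hard, even for truncated Rips filtrations. Over $\mathbb R$ it is $\exists\mathbb R$-hard.*

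*Proof.* We may assume $\delta<1$. With $\varepsilon=\delta/3$ and $n$ large, such an approximation separates cases (2) and (3). Solvability is NP-hard over every field, since the equations $x^2=x$ encode Boolean variables. Over $\mathbb R$ it is $\exists\mathbb R$-complete. ∎

Every U-match is within a factor $N$ of the optimum, so the exponent cannot be improved.

**Remark.** The pivots of these filtrations do not depend on the field. The equation $x^2+1=0$ therefore gives filtrations with the same barcode over $\mathbb R$ and $\mathbb C$ that have a sparse dual pair over $\mathbb C$ but not over $\mathbb R$.

## 9 Local representatives

In Theorem 6, a constant fraction of the short cycles share one edge, and the conflict between the two bases has rank one. It is natural to hope that the gap disappears when the representatives are short and each simplex is used by few of them. For cycles and relative cocycles, it does not.

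**Theorem 10.** *Let $\mathbb K=\mathbb F_2$ and $\varepsilon>0$. There are truncated Rips filtrations with arbitrarily many simplices $N$ such that $\partial_2$ has one U-match in which $R$ is $N^\varepsilon$-local and another in which $C^{-1}$ is $N^\varepsilon$-local, while every U-match satisfies*
$$|R|+|C^{-1}|\ge N^{2-\varepsilon}.$$

*Proof.* We construct $D_0$ from a code whose symbols can be recovered by a few well-spread parity checks.

*The code.* Fix $k\ge2$, let $q$ be a large power of two, and put $V=\mathbb F_q^k$. Let $\mathcal L\subseteq\mathbb F_2^V$ consist of the functions that sum to zero on every affine line. Over $\mathbb F_q$, these equations hold for all polynomials of degree at most $q-2$. Nullity is unchanged by field extension, so $\dim\mathcal L\ge(q-1)^k/k!$. Choose $I_0\subseteq V$ such that restriction $\mathcal L\to\mathbb F_2^{I_0}$ is bijective.

Put $U=V^k$, $I=I_0^k$ and $n=|U|$. Then $|V|=n^{1/k}$ and $|I|=\Omega_k(n)$. Let $G$ be the $U\times I$ matrix whose columns lie in $\mathcal L^{\otimes k}$ and restrict to the unit vectors on $I$.

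Define a matrix $P$ with columns indexed by $U$ and two kinds of rows.

- A *line row* is the indicator of an affine line in $U$ along which only one of the $k$ coordinates in $V$ varies. We include all such lines.
- There is a *point row* for each $x\in U$. If $x\in I$, it is the unit vector at $x$. Otherwise, take the first coordinate $x_t\notin I_0$. The row is the relation expressing a word of $\mathcal L$ at $x_t$ through its values on $I_0$, applied in coordinate $t$ with the other coordinates fixed.

Let $\Gamma$ be the set of rows. Put the line rows first, then the point rows in decreasing order of the number of coordinates outside $I_0$. Order $U$ like the point rows. Column $x$ of $P$ then ends in point row $x$. Also, $P$ is $2k|V|$-local.

The columns of $PG$ are the unit vectors at the point rows of $I$. Hence $E=PGG^{\mathsf T}P^{\mathsf T}$ is diagonal, with ones exactly at those rows. Set
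$$D_0=\begin{pmatrix}P&E\\0&P^{\mathsf T}\end{pmatrix}.$$
Within each block, list the rows in the orders just given and the columns in the reverse orders. Then $D_0^\perp=D_0$, and $D_0$ is $O_k(n^{1/k})$-local.

*Two local decompositions.* Let $\tilde P$ be the unitriangular $\Gamma\times\Gamma$ matrix whose point columns are the columns of $P$ and whose line columns are unit vectors. Put $R_0=\mathrm{diag}(\tilde P,\mathrm{Id})$. The nonzero rows of $R_0^{-1}D_0$ are those of
$$\begin{pmatrix}\mathrm{Id}&GG^{\mathsf T}P^{\mathsf T}\\0&P^{\mathsf T}\end{pmatrix},$$
and they begin in distinct columns. So the local matrix $R_0$ belongs to a U-match. Its pivots pair each $x\in U$ with its point index, once in each diagonal block. Anti-transposition gives a second U-match in which $C_0^{-1}$ is local.

*An arbitrary decomposition.* Consider the pivot in column $x$ of the upper block. Earlier columns end in distinct later rows, so the only chain for this pivot is the unit vector. Its cycle is thus column $x$ of $P$. By symmetry, the relative cocycles of the pivots in the lower block are the rows of $P^{\mathsf T}$. The upper right block of $D_0=R_0M_0C_0^{-1}$ therefore reads
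$$E=PY+XP^{\mathsf T}, \tag{2}$$
where, up to reindexing, $Y$ is a submatrix of $R_0^{-1}D_0$ and $X$ is a submatrix of $D_0C_0$.

*A random certificate.* Given $x\in U$, choose nonzero $d_1,\dots,d_k\in V$ uniformly and independently. For $0\le t\le k$, put
$$L_t=\{x+(\lambda_1d_1,\dots,\lambda_td_t,0,\dots,0):\lambda_1,\dots,\lambda_t\in\mathbb F_q\setminus\{0\}\}.$$
The lines through the points of $L_{t-1}$, with direction $d_t$ in coordinate $t$, partition $L_{t-1}\sqcup L_t$. Let $\phi\in\mathbb F_2^\Gamma$ indicate all these lines, for $1\le t\le k$, together with point row $x$. Let $\psi$ indicate $L_k$. If $x\in I$, the sum of these rows telescopes to give $P^{\mathsf T}\phi=\psi$.

Choose $x\in I$ uniformly. Given $x$, draw $(\phi,\psi)$ and $(\phi',\psi')$ independently. By (2),
$$1=\phi^{\mathsf T}E\phi'=\psi^{\mathsf T}Y\phi'+\phi^{\mathsf T}X\psi' . \tag{3}$$

For any fixed $x$, a given point lies in $L_k$ with probability at most $((q-1)/(|V|-1))^k\le q^k/n$. Next, a line in coordinate $t$ is used by $\phi$ only if one of its $q$ points lies in $L_{t-1}$. If $x$ were uniform in $U$, each row would therefore be used with probability at most $q^k/n$. Conditioning on $x\in I$ raises this bound to at most $q^k/|I|$.

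Each nonzero entry of $X$ or $Y$ thus contributes to (3) with probability at most $q^{2k}/(n|I|)$. Some entry always contributes, so
$$|X|+|Y|\ge \frac{n|I|}{q^{2k}}=\Omega_k(n^{2-2/k}).$$

Finally, $n\le|D_0|=O_k(n^{1+1/k})$. Apply (R1) and (R3), choosing $k$ large in terms of $\varepsilon$ and then letting $q$ grow. ∎

## 10 Graphs

In degree zero, cycles and cocycles never conflict. Bounding chains and cocycles can conflict, but no more severely than in Example 1.

**Theorem 11.** *Let $D=\partial_1$ for a filtered graph, over any field. Put $S=\min|C|+\min|R^{-1}|$, with the two minima taken separately over all U-matches.*

1. *Some U-match minimizes $|R^{-1}|$ and has at most two nonzero entries in each column of $R$.*
2. *Some U-match has $|C|+|R^{-1}|=O(S^{3/2})$. This order cannot be improved, even for trees.*

*Proof.* By the elder rule, a vertex $v$ is matched to the edge $e(v)$ that first connects it to an earlier vertex, if there is such an edge. Let $K_v$ be its component just before $e(v)$ enters, and let $\pi(v)$ be the first vertex of its component just afterwards. For unmatched $v$, let $K_v$ be its final component. Then $K_v$ consists of $v$ and its descendants in the forest with parent map $\pi$.

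In any U-match, row $v$ of $R^{-1}$ equals $1$ on $K_v$. Hence
$$\sum_v|K_v|\le\min|R^{-1}|\le S. \tag{4}$$
It follows that a sequence $v,\pi(v),\pi^2(v),\dots$ has at most $h=\sqrt{2S}$ vertices.

Take a U-match minimizing $|C|$. The boundary of column $e(v)$ ends at $v$ and sums to zero on each component of that column's support. The support therefore contains a path $\gamma_v$ from $v$ to an earlier vertex $\sigma(v)$. This path uses $e(v)$, and $\sum_v|\gamma_v|\le S$.

In the component created by $e(v)$, every vertex $u$ other than $v$ and $\pi(v)$ has $e(u)<e(v)$. So the decreasing sequence $v,\sigma(v),\sigma^2(v),\dots$ stays in that component until it reaches $\pi(v)$. Choose $\tau(v)$ anywhere among $\sigma(v),\sigma^2(v),\dots,\pi(v)$. Concatenating the paths from $v$ to $\tau(v)$ gives, up to sign, a chain for the pivot $(v,e(v))$.

Keep the unmatched columns of $C$, and use unit vectors for the unmatched columns of $R$. We obtain a U-match whose matched columns of $R$ are $v-\tau(v)$. The rows of $R^{-1}$ are the indicators of the subtrees of $\tau$. By (4), the choice $\tau=\pi$ proves (1).

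For (2), process the matched vertices from last to first. Mark $v$ if the paths of $v$ and its remaining $\sigma$-descendants have total length greater than $\sqrt S$, and then remove those vertices from further counts. At most $\sqrt S$ vertices are marked. Every run of consecutive unmarked, matched vertices along $\sigma$ has total path length at most $\sqrt S$.

For a matched vertex $v$ that is marked or is a $\pi$-ancestor of a marked vertex, put $\tau(v)=\pi(v)$. The chains of one marked vertex and its $\pi$-ancestors use each $\gamma_u$ at most once. These chains therefore have at most $S^{3/2}$ entries in all.

For every other matched $v$, let $\tau(v)$ be the first of $\sigma(v),\sigma^2(v),\dots$ that is marked or equals $\pi(v)$. Its chain has at most $\sqrt S$ entries. There are at most $S$ vertices, so $|C|\le S+2S^{3/2}$.

Along any sequence $v,\tau(v),\tau^2(v),\dots$, at most one step differs from a step of $\pi$. Indeed, such a step lands on a marked vertex, after which $\tau$ agrees with $\pi$. The sequence thus has at most $2h$ vertices, and $|R^{-1}|\le2hS$. Example 1 with $n=m^2$ gives the matching lower bound. ∎

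## 11 Conclusion

Persistent cycles and cocycles determine one another through global duality, but their sparsity cannot in general be reconciled. For bounding chains and cocycles, the worst-case cost has exponent $3/2$ on graphs and exponent $2$ on 2-complexes. Methods that give up exact duality to shorten representatives, as early stopping does, are therefore drawing on a freedom that no better choice of a single decomposition can replace.

Our constructions rely on large families of nested bars. We do not know the cost of duality for random data, images, or point clouds of fixed dimension. We also do not know whether Theorem 10 holds in characteristic zero, or with $R^{-1}$ in place of $C^{-1}$.

## Appendix A. Realization and proof of Proposition 3

### A.1 The filtration

For each row $i$ of $D_0$, take an oriented 4-cycle $\gamma_i$. Join these cycles at one common vertex. Choose a *generator* edge $g_i$ in $\gamma_i$, oriented along the cycle and not incident to the common vertex.

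For a column $j$ with $\ell$ nonzero entries, let $x_0,\dots,x_{4\ell-1}$ be a closed walk that traverses $\gamma_i$ once, with sign $D_0[i,j]$, for each of those entries. Attach a disk to this walk in three steps, reading indices modulo $4\ell$.

1. Attach a collar with new vertices $u_t$ and triangles $u_tx_tx_{t+1}$ and $u_tx_{t+1}u_{t+1}$.
2. Attach a second collar with new vertices $v_t$ and triangles $v_tu_tu_{t+1}$ and $v_tu_{t+1}v_{t+1}$.
3. Cut the polygon $v_0\cdots v_{4\ell-1}$ by the diagonal $d_j=v_0v_{2\ell}$. Triangulate each half recursively, joining the ends of a chord to a middle vertex of the arc it spans.

The complex has $\Theta(|D_0|)$ simplices, and it is the clique complex of its graph. To check this, note that a clique meets at most two consecutive layers among the $x$, $u$ and $v$ vertices. Neither of the first two layers contains a triangle, and the cliques of a triangulated polygon are its faces. Each $u_t$ has just two neighbours in each adjacent layer, and each $v_t$ has just two among the $u$ vertices. Finally, $x_t\neq x_{t+2}$, so $x_{t+1}$ is the only common neighbour of $u_t$ and $u_{t+1}$ in the first layer.

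Insert the edges in four stages.

- **(F1)** The non-generator edges of the cycles, and all edges $u_tx_t$ and $v_tu_t$. These form a spanning tree of depth at most four.
- **(F2)** The generators, in row order.
- **(F3)** In each disk, the edges $u_tx_{t+1}$, then $u_tu_{t+1}$, then $v_tu_{t+1}$, then $v_tv_{t+1}$, and then the diagonals other than $d_j$ in order of increasing arc length. Each completes exactly one triangle.
- **(F4)** The diagonals $d_j$, in column order. Each completes two triangles. Call the later one the *cap* of disk $j$.

Give these edges distinct increasing lengths in $(1,2)$, and give all other pairs distance $2$. This is a metric, and our filtration is its Rips filtration below $2$.

### A.2 Lifting a decomposition

Call the edges of (F3) and (F4) *interior*. For such an edge $e$, let $t(e)$ be the first triangle it completes. Call the other triangle containing $e$ the *parent* of $t(e)$. Parents enter after their children. The triangles of each disk thus form a tree rooted at the cap, of depth $O(\log N)$, in which each triangle has at most three children.

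Orient each disk coherently, so that the sum $\Sigma_j$ of its triangles has boundary $\sum_iD_0[i,j]\gamma_i$. Orient each interior edge $e$ to have coefficient $1$ in $\partial t(e)$.

Let $Y$ be the matrix whose column at a triangle is the sum of that triangle and its descendants. Write $y_e$ for its column at $t(e)$. The cycle $Dy_e$ has coefficient $1$ on $e$ and vanishes on all other interior edges. Let $Z$ be the matrix whose columns are the unit vector at each tree edge, $\gamma_i$ at $g_i$, and $Dy_e$ at each interior edge $e$. Both matrices are upper unitriangular, and
$$DY=Z\bar D .$$
Here $\bar D$ has the block $D_0$ on generators and caps, ones at the positions $(e,t(e))$, and zeros elsewhere.

Given a U-match of $D_0$, extend $R_0$ and $C_0$ by identity blocks to $\bar R$ and $\bar C$. Then
$$R=Z\bar R,\qquad C=Y\bar C$$
form a U-match of $D$. Its pivots are those of $D_0$ together with the pairs $(e,t(e))$.

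We have $|Y|+|Z|=O(N\log N)$. A column $y$ of $C_0$ lifts to $\sum_jy[j]\Sigma_j$, which has $O(\|y\|)$ entries. A column of $R_0$ lifts to a column with four times as many entries.

The row of $Y^{-1}$ at a triangle is that triangle minus its parent, or a unit vector at a cap. The rows of $Z^{-1}$ are as follows.

- At an interior edge, the row is a unit vector.
- At $g_i$, the row is $g_i-\sum_e(Dy_e)[g_i]\,e$. If row $i$ of $D_0$ has $\ell$ nonzero entries, then $g_i$ lies in $\ell$ triangles, so this row has $O(\ell\log N)$ entries.
- At a tree edge, the row is the signed fundamental cut. These rows have $O(N)$ entries in total, since the spanning tree has bounded depth.

A row $w$ of $R_0^{-1}$ therefore lifts to a row with $O(\|w\|\log N)$ entries, and $|C^{-1}|\le|C_0^{-1}|+2N$. When $D_0$ is invertible,
$$|R_0|=|D_0C_0|\le\|C_0\|,\qquad |C_0^{-1}|=|R_0^{-1}D_0|\le\|R_0^{-1}\|.$$
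Both weights are at least $|D_0|$, so (R2) follows.

If $D_0$ is $\Delta$-local, each disk has $O(\Delta)$ triangles and each edge lies in $O(\Delta)$ triangles. Hence $Z$ is $O(\Delta\log N)$-local. The matrix $R$ differs from $Z$ only in its generator columns, which form an $O(\Delta)$-local matrix when $R_0$ is $\Delta$-local. Similarly, $C^{-1}$ differs from the $O(1)$-local matrix $Y^{-1}$ only in its cap rows, which are those of $C_0^{-1}$. This proves (R3).

### A.3 Restricting a decomposition

Take any U-match of $D$. By uniqueness of $M$, it has the pivots found above. Let $R_0$ be the block of $R$ on the generators, and $C_0$ the block of $C$ on the caps.

Let $\tilde y$ be the column of $C$ at cap $j$. Its boundary is zero or a multiple of a generator column of $R$, so it vanishes on interior edges. Thus $\tilde y$ is constant on each disk:
$$\tilde y=\sum_{j'}C_0[j',j]\,\Sigma_{j'} .$$
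Reading off the generator rows gives $D_0C_0=R_0M_0$. The pivot columns of $R$ therefore have at least $|D_0C_0|$ entries. So do those of $C$, since each disk has at least as many triangles as its column of $D_0$ has nonzero entries.

Let $\tilde w$ be row $g_i$ of $R^{-1}$. It vanishes on tree edges. Since the generators are consecutive, it restricts on them to row $i$ of $R_0^{-1}$. Hence
$$\tilde wD\,\Sigma_j=(R_0^{-1}D_0)[i,j].$$
The vector $\tilde wD$ is zero or a multiple of a cap row of $C^{-1}$, so it vanishes on all triangles of stage (F3). A nonzero entry on the right therefore forces $\tilde wD$ to be nonzero on one of the two triangles containing $d_j$. In turn, $\tilde w$ is nonzero on an edge of that triangle. All such edges are interior and belong only to disk $j$.

It follows that the pivot rows of $C^{-1}$, and those of $R^{-1}$, each have at least $|R_0^{-1}D_0|$ entries. If $D_0$ is invertible, every triangle and every non-tree edge occurs in a pivot, so all the entries counted lie in pivot blocks. This proves (R1). ∎

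## Appendix B. Matrix completion and proof of Lemma 7

By introducing variables for intermediate values, we may assume that every equation has the form $x=1$, $x+y=z$ or $xy=z$. We encode these by incidences of points and lines, following the classical method of von Staudt.

A completion of rank at most three amounts to assigning vectors in $\mathbb K^3$ to the rows and columns, with the prescribed dot products. Begin with a $3\times3$ identity block. After a change of basis, its row and column vectors are the standard ones. We can now prescribe any coordinate of any further vector to be $0$, $1$ or $-1$.

Require every further row to have the form $(X,Y,1)$, and regard it as a point. For each variable, introduce four columns of the forms
$$(-1,0,t_1),\qquad(0,-1,t_2),\qquad(-1,-1,t_3),\qquad(t_4,-1,0).$$
They represent the lines $X=t_1$, $Y=t_2$, $X+Y=t_3$ and $Y=t_4X$. A prescribed zero says that a point lies on a line.

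Add a point with $Y=0$ on the first and third lines, a point with $X=0$ on the second and third, and a point with $X=1$ on the second and fourth. These points exist exactly when $t_1=t_2=t_3=t_4$. We take this common value as the value of the variable.

The equation $x=1$ is a prescribed coordinate. For $x+y=z$, add a point on the lines $X=x$, $Y=y$ and $X+Y=z$. For $xy=z$, add a point on the lines $X=x$, $Y=z$ and $Y=yX$. Leave all other positions free, and add free rows or columns to make the matrix square. The required vectors exist exactly when the system has a solution in $\mathbb K$. ∎
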